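# Quickest Flows Determine the Communication Time of High-Dimensional Nonconvex Nonsmooth Distributed Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ agents that minimize an average of smooth nonconvex losses on $\mathbb R^d$, plus a convex nonsmooth term held by one agent. Every link has a latency and a bit rate. We bound the time needed to find an $\epsilon$-stationary point on each given network, over all randomized protocols with exact local first-order oracles and arbitrary message encodings. Let $T=L\Delta/\epsilon^2$, where $\Delta$ bounds the initial gap, and let $q(u,v)$ be the duration of the quickest flow of $d$ bits from $u$ to $v$.

If the local smoothness constants have mean at most $L$ and $T\gtrsim\log N$, the optimal time is $\Theta(T\max q)$ on every strongly connected directed network, with absolute constants. If each constant is at most $L$ and the links are symmetric, the leading term is $T$ times a mean of $q$, within a factor $O(\log N)$ in each direction. The lower bounds require $d$ to exceed $T$ by a logarithmic factor. The upper bounds require a bounded initial gradient, and a dimension and link rates of at least logarithmic size.

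## 1 INTRODUCTION

In distributed learning, a set $V$ of $N\ge2$ agents solves

$$
\min_{x\in\mathbb R^d}\;F(x)=f(x)+h(x),\qquad f(x)=\frac1N\sum_{v\in V}f_v(x). \tag{1}
$$

The loss $f_v$ is smooth, possibly nonconvex, and private to agent $v$. The convex term $h$ is private to one agent $o$.

Chen et al. (2021) gave a primal-dual method for this problem that keeps the $O(1/\epsilon^2)$ iteration bound when its messages are compressed. Their constant depends on the quality of the compressor and on a ratio of Laplacian eigenvalues. When $h$ is present, that ratio involves the Laplacian grounded at the holder of $h$.

This leaves open the question that motivates compression. Given a network and the number of bits its links can carry, how soon can any method finish? An answer must account for latency and bandwidth together. It must also cover every encoding, since the designer chooses the compressor.

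We answer the question in high dimension in terms of one quantity: the time $q(u,v)$ needed to move $d$ bits from $u$ to $v$ when the whole network is available. Under the conditions of Section 3, our contributions are the following.

- When the smoothness constants are bounded on average, the optimal time is $\Theta(T\max_{u,v}q(u,v))$. This holds on every strongly connected directed network, with or without $h$, and no logarithm is lost.
- When every loss is $L$-smooth, as in Chen et al. (2021), and links are symmetric, a mean replaces the maximum, up to $O(\log N)$ factors and a start-up cost. Without $h$ it is the mean of $q$ over all pairs. With $h$ it is the mean of $q(o,\cdot)$.
- On a graph of diameter $D$ with $b$ bits per link and round, $O((D+d/b)T)$ rounds suffice. Distance and compression therefore contribute additively.

For the lower bounds, we build a function on which each of $\Omega(T)$ successive steps requires a distant agent to learn $\Omega(d)$ new bits. For the upper bounds, we add rounded gradient differences with a linear network code. One such sum takes, up to a constant, only as long as the slowest single delivery, and it uses $O(1)$ bits per coordinate on average.

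## 2 RELATED WORK

**Unlimited messages.** Arjevani and Shamir (2015) and Scaman et al. (2017) obtain lower bounds by dividing a chain function between agents. Sun and Hong (2019), Lu and De Sa (2021) and Yuan et al. (2022) prove nonconvex bounds on worst-case graphs. Tyurin and Richtárik (2024) allow arbitrary link delays. For heterogeneous data their communication term is $T$ times the delay diameter, and their lower bound lets a link carry any number of vectors at once.

**Limited messages.** Huang et al. (2022) prove lower bounds for zero-respecting methods under a worst-case compressor. The closest work to ours is Tyurin (2026), whose main model has arbitrary bandwidths and no latency. For heterogeneous data he obtains the communication term $Td/(\text{minimum cut})$. His lower-bound framework consists of zero-respecting methods that send data-independent sets of coordinates, and he lists arbitrary compressors and algorithms as an open direction.

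Our lower bounds have neither restriction, and Remark 1 shows that the answer is not the sum of the delay term and the cut term. In other respects Tyurin and Richtárik (2024) and Tyurin (2026) are more general. They include gradient noise and computation times, and their upper bounds need only $f$ to be smooth.

The bit lower bounds of Tsitsiklis and Luo (1987) and Alistarh and Korhonen (2020) hold for arbitrary encodings. They concern convex problems and grow logarithmically in $1/\epsilon$.

**Tools.** Flows and cuts over time are due to Ford and Fulkerson (1958). Chattopadhyay et al. (2017) and Haeupler et al. (2021) use such cuts for topology-dependent lower bounds on discrete problems. We also use network coding (Ahlswede et al., 2000) and the random rotations of Carmon et al. (2020). Other borrowed devices are credited where they appear.

## 3 PROBLEM SETTING AND MAIN RESULTS

Throughout, $c$ and $C$ denote positive absolute constants, and $\mu(A)=|A|/N$. We assume $T=L\Delta/\epsilon^2\ge2$.

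**Assumption 1.** *The function $h$ is proper, closed and convex, $F(0)-\inf F\le\Delta$, and $\|\nabla f(0)\|^2\le2L\Delta$.*

**Assumption 2.** *Each $\nabla f_v$ is $L_v$-Lipschitz, and one of the following holds:*

$$
\text{(M)}\quad\frac1N\sum_vL_v\le L,\qquad\qquad\text{(U)}\quad\max_vL_v\le L.
$$

The bound on $\nabla f(0)$ is automatic when $h=0$. We make no assumption on how much the local gradients differ.

The network is a strongly connected directed multigraph on $V$. Arc $a$ has an integer latency $\ell_a\ge1$ and an integer bandwidth $b_a\ge1$. The network is *symmetric* if its arcs come in opposite pairs with equal parameters.

**Definition 1.** *In a protocol, at each time $t=0,1,\dots$, every agent reads its arriving messages and makes at most $Q\ge1$ adaptive oracle calls. It then puts a string of $b_a$ bits on each outgoing arc $a$, which arrives at time $t+\ell_a$. Agent $v$ can evaluate $f_v$ and $\nabla f_v$. Agent $o$ can also evaluate $h$ and its proximal map with any step size. The network and parameters are known, randomness is shared, and all other computation is free.*

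*For a class of instances, $\mathrm{Time}$ is the least deadline by which some protocol makes a designated agent output $x$ with $\operatorname{dist}(0,\nabla f(x)+\partial h(x))\le\epsilon$, with probability at least $2/3$ on every instance.*

**Definition 2.** *The time-expanded network with horizon $s$ has vertices $(v,t)$ for $0\le t\le s$. Each arc $a=(i,j)$ gives arcs $(i,t)\to(j,t+\ell_a)$ of capacity $b_a$. Memory arcs $(v,t)\to(v,t+1)$ have infinite capacity. Let $\operatorname{cap}_s(A,v)$ be the maximum flow from $A\times\{0\}$ to $(v,s)$. The delivery time is*

$$
q(A,v)=\min\{s\ge0:\operatorname{cap}_s(A,v)\ge d\},
$$

*with $q(A,v)=0$ for $v\in A$. Write $q(u,v)=q(\{u\},v)$ and*

$$
q_{\max}=\max_{u,v}q(u,v),\qquad \bar q_o=\frac1N\sum_vq(o,v),\qquad \bar q=\frac1N\sum_o\bar q_o.
$$

Our upper bounds use condition (2), and our lower bounds use condition (3), each with a sufficiently large $C$:

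$$
d\ge C\log(NT)\quad\text{and}\quad\min_ab_a\ge C\log(NdT), \tag{2}
$$

$$
d\ge CT\log(NQTq_{\max}). \tag{3}
$$

**Theorem 1.** *Suppose (2) and (3) hold and $T\ge C\log N$. On every strongly connected network, the class defined by Assumption 1 and (M) satisfies*

$$
c\,q_{\max}T\le\mathrm{Time}\le C\,q_{\max}T.
$$

*The lower bound already holds with $h=0$. The upper bound uses $Q=1$ and $O(T)$ oracle calls per agent.*

**Corollary 1.** *Under the hypotheses of Theorem 1, consider an undirected graph of diameter $D$ with unit latencies and bandwidth $b$ in each direction. Then $\mathrm{Time}=O((D+d/b)T)$. Moreover:*

| Graph | $\mathrm{Time}/T$ |
|---|---|
| Degree bounded by a constant | $\Theta(D+d/b)$ |
| Hypercube | $\Theta(\log N+d/(b\log N))$ |
| Complete graph | $\Theta(1+d/(bN))$ |

*On every vertex-transitive graph, $\mathrm{Time}=\Theta(q_{\max}T)$ also holds under (U) when $h$ is allowed.*

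On other networks, condition (U) limits the influence of a few poorly connected agents.

**Theorem 2.** *Suppose (2) and (3) hold and the network is symmetric. Consider the class defined by Assumption 1 and (U). Put $\rho=\bar q_o$ if agent $o$ may hold a term $h$, and $\rho=\bar q$ if the class is restricted to $h=0$. Then*

$$
\frac{c\,\rho T}{\log N}-q_{\max}\;\le\;\mathrm{Time}\;\le\;C\rho T\log N+Cq_{\max}\log(NT).
$$

**Remark 1.** (a) The value $q_{\max}$ can be arbitrarily large while the latency diameter and $d/(\text{minimum cut})$ are both at most 1. (b) On some networks satisfying the hypotheses of Theorem 1, the time is $\Theta(NT)$ under (M) and $O(T+N\log(NT))$ under (U).

## 4 PROOF OF THEOREM 1

**Notation 1.** *For $\pi\in\mathbb Z^V$, define*

$$
\operatorname{cost}(\pi)=\sum_{a=(i,j)}b_a(\pi_j-\pi_i-\ell_a)_+.
$$

*We call $\pi$ cheap if $\operatorname{cost}(\pi)<d$. For nonempty $S\subseteq V$, define*

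$$
\tau(S)=\max_{v\in S}\max\{1,q(o,v),q(v,o)\}.
$$

*When $h=0$, any agent may serve as $o$.*

We start with two classical properties of flows over time.

**Lemma 1.** *For every integer $j\ge1$, $\operatorname{cap}_{js}(A,v)\ge j\operatorname{cap}_s(A,v)$. Moreover,*

$$
q(A,v)=\max\Big\{\pi_v-\max_{u\in A}\pi_u:\ \pi\text{ is cheap}\Big\}. \tag{4}
$$

*In particular, $q(o,v)\le\max_{u\in A}q(o,u)+q(A,v)$, and $q$ is a metric on symmetric networks.*

*Proof.* For the first claim, repeat a flow in $j$ consecutive time windows.

Formula (4) is trivial for $v\in A$, so let $v\notin A$. A finite cut contains no memory arc. Its source side is therefore $\{(i,t):t\ge\pi_i\}$, where $0\le\pi_i\le s+1$, $\pi=0$ on $A$, and $\pi_v=s+1$. The capacity of this cut is $\operatorname{cost}(\pi)$.

Shifting $\pi$ and clipping it to an interval never increases its cost. By max-flow min-cut, $q(A,v)>s$ thus holds exactly when some cheap $\pi$ has $\pi_v-\max_A\pi\ge s+1$. This proves (4), which implies the stated inequality. In a symmetric network, $\operatorname{cost}(-\pi)=\operatorname{cost}(\pi)$, so $q$ is symmetric. □

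### 4.1 Upper Bound

We use the linear multicast theorem in the following form (Jaggi et al., 2005). Suppose a directed acyclic network with unit arcs has $k$ arc-disjoint paths from a source to each of at most $N$ receivers. Then, over any finite field with more than $N$ elements, a linear code delivers the same $k$ source symbols to all receivers.

The next lemma combines this theorem with the duality between multicast and summation (see Rai and Dey, 2012) and with linear hashing (Körner and Marton, 1979). Let $m_*=\lceil C_*NT^4\rceil$, where the absolute constant $C_*$ is large enough to cover the values of $m$ used below.

**Lemma 2.** *Assume (2), and let $1\le m\le m_*$ be an integer. Each of the following takes time $O(\tau(S)\log(2m))$.*

1. *Agent $o$ sends a vector $y\in\mathbb Z^d$ with $\|y\|_1\le md$ to all agents in $S$.*
2. *Each $v\in S$ holds $y_v\in\mathbb Z^d$, and $o$ computes a vector that equals $\sum_vy_v$ whenever $\|\sum_vy_v\|_1\le md$.*

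*Proof.* Choose a prime $p\in(2m_*d,4m_*d]$ and put $w=\lceil\log_2p\rceil$. Then $p>N$. By (2), $w\le\min_ab_a$ and $w=O(d)$.

The set $\mathcal B=\{y\in\mathbb Z^d:\|y\|_1\le md\}$ has at most $2^d\binom{md+d}{d}\le(2e(m+1))^d$ points, and they are distinct modulo $p$. Let $k$ be the least integer with $p^k>|\mathcal B|^2$. A uniformly random matrix $H\in\mathbb F_p^{k\times d}$ maps two given points of $\mathcal B$ to the same value with probability $p^{-k}$. Hence some $H$ is injective on $\mathcal B$. We have $kw=O(d\log(2m))$, and it suffices to broadcast $Hy$ or to compute $\sum_vHy_v$.

Take the horizon $s=\lceil2kw/d\rceil\tau(S)$. Replace each communication arc of the time-expanded network by $\lfloor b_a/w\rfloor\ge b_a/(2w)$ unit arcs, and each memory arc by $k$ unit arcs. By Lemma 1, for every $v\in S$, all cuts from $(o,0)$ to $(v,s)$ and from $(v,0)$ to $(o,s)$ contain at least $k$ unit arcs. The multicast theorem now gives the broadcast.

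For the sum, reverse the expanded network and take a multicast code from $(o,s)$ to the vertices $(v,0)$, $v\in S$. Including decoding, each of its transfer matrices is the identity. An entry of a transfer matrix is a sum, over paths, of products of local coefficients. Using the same coefficients in the original direction therefore transposes each transfer matrix. By linearity, the inputs $Hy_v$ produce $\sum_vHy_v$ at $(o,s)$. □

Next, we track a sum of gradients along a moving point. The point is sent through compressed differences, as in Chen et al. (2021). Gradient differences are rounded at random, as in Alistarh et al. (2017). To keep rounding errors from accumulating, we take differences over dyadic intervals, as in the binary counter of Dwork et al. (2010).

**Lemma 3.** *Assume (2). Let $f_S=\frac1N\sum_{v\in S}f_v$ and $\frac1N\sum_{v\in S}L_v\le M$. Suppose $o$ adaptively produces $z_0=0,z_1,\dots,z_I$, where $I=O(T)$ and $\|z_i-z_{i-1}\|\le\Lambda$. There is a procedure of total duration $O(\tau(S)I)$ that gives $o$ a vector $G_i$ after each $z_i$, with $G_0=0$. In the run where all integer sums are decoded correctly,*

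$$
\mathbb E\|G_i-\nabla f_S(z_i)+\nabla f_S(0)\|\le3M\Lambda.
$$

*Each sum is decoded incorrectly with conditional probability at most $e^{-d/3}$.*

*Proof.* Round $z_i$ to the nearest point $\hat z_i$ of $(\Lambda/\sqrt d)\mathbb Z^d$. Then $\|\hat z_i-z_i\|\le\Lambda/2$ and $\|\hat z_i-\hat z_{i-1}\|\le2\Lambda$. In grid units the increment has $\ell_1$ norm at most $2d$, so it is broadcast in time $O(\tau(S))$.

Let $2^j$ be the largest power of two dividing $i$, and put $i'=i-2^j$. Define

$$
a_v=\frac{\nabla f_v(\hat z_i)-\nabla f_v(\hat z_{i'})}{N},\qquad R=2^{j+1}M\Lambda,\qquad\eta=2^{-j}M\Lambda,\qquad\beta=\frac{\eta^2}{R\sqrt d}.
$$

Then $\sum_v\|a_v\|_1\le\sqrt d\,R$. Agent $v$ obtains $y_v$ by rounding each entry of $a_v/\beta$ to a neighboring integer, independently and without bias. Such a rounding of a number $u$ has variance at most $|u|$ and expected absolute value $|u|$. Conditionally on the past, we get

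$$
\mathbb E\Big\|\beta\sum_vy_v-\sum_va_v\Big\|^2\le\beta\sqrt d\,R=\eta^2,\qquad\mathbb E\sum_v\|y_v\|_1\le\frac{\sqrt d\,R}{\beta}=4\cdot16^jd.
$$

The variable $\sum_v\|y_v\|_1$ is a sum of independent Bernoulli variables, some of them constant. By the Chernoff bound, it exceeds $8\cdot16^jd$ with probability at most $e^{-d/3}$. Apply Lemma 2 with $m=8\cdot16^j$, which takes time $O(\tau(S)(j+1))$, and set

$$
G_i=G_{i'}+\beta\sum_vy_v.
$$

Along the chain $i,i',i'',\dots$, the exponents $j$ strictly increase. The expected accumulated error is therefore at most $\sum_{j\ge0}2^{-j}M\Lambda=2M\Lambda$. Replacing $\hat z_i$ by $z_i$ adds at most $M\Lambda/2$. Finally, the numbers $j+1$ for $i=1,\dots,I$ sum to $\sum_{l\ge0}\lfloor I/2^l\rfloor\le2I$. □

We now state the method. It consults slow groups of agents less often, in the spirit of lazy aggregation (Chen et al., 2018). Let $S_1,\dots,S_K$ be a partition of $V$ with

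$$
\frac1N\sum_{v\in S_k}L_v\le\mu_kL,\qquad\mu_k=\mu(S_k). \tag{5}
$$

Put $\tau_k=\tau(S_k)$ and

$$
Z=\sum_k\sqrt{\mu_k\tau_k},\qquad n_k=\Big\lceil\frac{\sqrt{\tau_k/\mu_k}}{Z}\Big\rceil,\qquad\lambda=\frac{\epsilon}{1600L},\qquad n=\Big\lceil\frac{80\Delta}{\lambda\epsilon}\Big\rceil.
$$

**Algorithm 1.** Each agent rounds $\nabla f_v(0)/N$ to the grid of width $\epsilon/(100N\sqrt d)$. Agent $o$ obtains the sum $G^{\rm init}$ by Lemma 2 and sets $x^0=0$. For $t=0,\dots,n-1$:

1. If $t>0$, then for each $k$ such that $n_k$ divides $t$, run one update of Lemma 3 for $S_k$ at $x^t$, with $M=\mu_kL$ and $\Lambda=n_k\lambda$. These updates run one after another.
2. Let $g^t$ be $G^{\rm init}$ plus the latest vector $G_i$ of every group.
3. Set $y^t=\operatorname{prox}_{h/L}(x^t-g^t/L)$ and $x^{t+1}=x^t+\theta_t(y^t-x^t)$, where $\theta_t=\min\{1,\lambda/\|y^t-x^t\|\}$.

Agent $o$ outputs $y^t$ for a uniformly random $t$.

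**Lemma 4.** *Under Assumption 1, (2) and (5), Algorithm 1 succeeds with probability at least $2/3$ in time $O(Z^2T+q_{\max}\log(NT))$.*

*Proof.* The initial rounding error is at most $\epsilon/200$. In grid units, the initial sum has $\ell_1$ norm at most $100Nd(1+\sqrt{2T})$. It is therefore computed exactly in time $O(q_{\max}\log(NT))$.

The remaining exchanges take time $O(\sum_k\tau_kn/n_k)=O(nZ^2)$, and $n=O(T)$. Since $Z\ge1$, we can also reserve one time step for each proximal call and for each round of gradient calls.

Consider the run in which all sums are decoded correctly, and put $\xi_t=\|g^t-\nabla f(x^t)\|$. Every step has length at most $\lambda$, so $x^t$ is within $n_k\lambda$ of the last point given to group $k$. Also $\sum_k\mu_kn_k\le2$. Lemma 3 yields

$$
\mathbb E\,\xi_t\le\frac{\epsilon}{200}+4L\lambda\sum_k\mu_kn_k\le\frac{\epsilon}{100}.
$$

Let $\delta_t=\|y^t-x^t\|$. Optimality of $y^t$ gives $h(y^t)+\langle g^t,y^t-x^t\rangle+L\delta_t^2\le h(x^t)$. By convexity of $h$ and $L$-smoothness of $f$,

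$$
F(x^{t+1})\le F(x^t)-\tfrac12\theta_tL\delta_t^2+\lambda\xi_t.
$$

If $L\delta_t\ge\epsilon/4$, then $\frac12\theta_tL\delta_t^2\ge\lambda\epsilon/8$. Summing over the iterations shows that, for uniformly random $t$,

$$
\Pr(L\delta_t\ge\epsilon/4)\le\frac{8\Delta}{n\lambda\epsilon}+\frac{8}{100}\le0.18.
$$

Markov's inequality gives $\Pr(\xi_t>\epsilon/2)\le0.02$. Outside these two events, the vector

$$
\nabla f(y^t)-g^t-L(y^t-x^t)\in\nabla f(y^t)+\partial h(y^t)
$$

has norm at most $2L\delta_t+\xi_t\le\epsilon$. By (2), the actual run differs from this run with probability at most $nNe^{-d/3}\le0.1$. □

### 4.2 Lower Bound

The usual rotated chain reveals a new direction once a query has a constant inner product with the previous one. Queries may have norm of order $\sqrt T$, so a counting argument for that chain yields only about $d/T$ bits per step. We add a gate that closes whenever too much of the query is unexplained by its large chain coordinates.

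Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals 1 on $(-\infty,1]$ and 0 on $[2,\infty)$. Put $\zeta(t)=t\chi(4t^2)$. Fix a smooth nonincreasing function $E$ that is constant on $(-\infty,-2]$, vanishes on $[3,\infty)$, and has $E'\le-3$ on $[-1,2]$.

In this subsection, $n\ge1$ is a new parameter. For orthonormal $e_1,\dots,e_{2n}\in\mathbb R^d$, write $x_j=\langle e_j,z\rangle$, and let $z_\perp$ be the part of $z$ orthogonal to all $e_j$. Define

$$
\begin{aligned}
P_j(z)&=\chi\Big(4\sum_{i<j}(4-x_i)_+^2\Big)E(x_j),\\
U(z)&=\|z\|^2-\sum_j\big(x_j^2-\zeta(x_j)^2\big)=\|z_\perp\|^2+\sum_j\zeta(x_j)^2,\\
\phi(z)&=\chi\Big(\frac{U(z)}{R_0^2}\Big)\sum_{j\text{ even}}P_j(z),\\
\psi(z)&=\frac12\|z\|^2+\chi\Big(\frac{\|z\|^2}{R_1^2n}\Big)\Big(\sum_{j\text{ odd}}P_j(z)-\sum_jW(x_j)\Big).
\end{aligned}
$$

The function $W$ and the constants $R_0,R_1\ge1$ are chosen in the next proof.

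We also need truncations, for $1\le k\le n$. Let $\psi_k$ keep only the terms with $j\le2k-1$. Let $\phi_k$ keep only the terms with $j\le2k-2$, both in its sum and in the first formula for $U$.

**Lemma 5.** *There are choices of $W$, $R_0$, $R_1$ and an absolute constant $L_0$ such that $\phi,\psi,\phi_k,\psi_k$ are $L_0$-smooth and $\Phi=\phi+\psi$ satisfies $\Phi(0)-\inf\Phi\le Cn$. Moreover, $\|\nabla\Phi(z)\|\ge1$ whenever $x_{2n}<2$ or $\|z\|\ge R_1\sqrt n$.*

*Proof.* The function $s(z)=\sum_{i<j}(4-x_i)_+^2$ is 2-smooth and has $\|\nabla s\|=2\sqrt s$. Hence the value, gradient and smoothness constant of $P_j$ are bounded by absolute constants. On the support of $P_j$ we have $x_j\le3$, and $x_i\ge3.25$ for all $i<j$. These closed supports are pairwise disjoint, so any sum of distinct $P_j$ obeys the same bounds.

The function $U$ is $O(1)$-smooth and has $\|\nabla U\|\le C\sqrt U$. Thus $\chi(U/R_0^2)$ has bounded gradient and smoothness constant, uniformly in $R_0\ge1$. Consequently,

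$$
P:=\phi+\sum_{j\text{ odd}}P_j\quad\text{satisfies}\quad\|\nabla P\|\le C_1,
$$

with $C_1$ independent of $R_0$. Set $R_0=C_1+2$. Choose a smooth nondecreasing $W$ that vanishes on $(-\infty,1]$, is constant on $[5,\infty)$, and has $W'\ge C_1+5$ on $[2,4]$.

The last bracket in $\psi$ has value $O(n)$, gradient $O(\sqrt n)$ and smoothness constant $O(1)$. Its cutoff factor has gradient $O(n^{-1/2})$ and smoothness constant $O(1/n)$, uniformly in $R_1\ge1$. This proves the smoothness and gap bounds, and the same estimates apply to the truncations. It also gives $\|\nabla\Phi(z)-z\|\le C_2\sqrt n$, with $C_2$ independent of $R_1$. Set $R_1=C_2+2$.

Suppose now that $\|\nabla\Phi(z)\|<1$. Then $\|z\|<R_1\sqrt n$, so near $z$ we have

$$
\Phi=\tfrac12\|\cdot\|^2-\sum_jW(x_j)+P.
$$

No $x_j$ lies in $[2,4]$, since that would give $\partial_j\Phi\le4-(C_1+5)+C_1=-1$.

Let $\Pi$ be the orthogonal projection that removes the directions $e_j$ with $|x_j|>1$. Then $\Pi\nabla\Phi=\Pi z+\Pi\nabla P$, and so

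$$
U(z)\le\|\Pi z\|^2<(C_1+1)^2<R_0^2.
$$

The gate in $\phi$ therefore equals 1 near $z$.

If $x_{2n}<2$, let $j$ be the first index with $x_j<2$. All earlier coordinates exceed 4, so $P=E(x_j)$ near $z$. Hence $\partial_j\Phi\le x_j+E'(x_j)$. This is at most $-1$ both when $x_j<-1$ and when $-1\le x_j<2$, a contradiction. □

The following lemma describes when a query cannot distinguish a function from its truncation.

**Lemma 6.** *Let $\kappa=1/(20R_0^2)$, and let $z'$ be the part of $z$ orthogonal to $e_1,\dots,e_{2k-2}$.*

1. *If $\|z\|^2>2R_1^2n$, or if $|x_j|<1$ for all $j\ge2k$, then $\psi=\psi_k$ near $z$.*
2. *If $\sum_{j\ge2k-1}x_j^2\le\kappa\|z'\|^2$, then $\phi=\phi_k$ near $z$.*

*Proof.* In part 1, either the cutoff or all omitted terms vanish near $z$.

For part 2, suppose first that $\|z'\|^2\le4R_0^2$. Then $|x_j|<1/2$ for all $j\ge2k-1$. The omitted terms of $U$ vanish near $z$, and so does $P_j$ for every $j\ge2k$.

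Otherwise, $U(z)\ge\|z_\perp\|^2\ge(1-\kappa)\|z'\|^2>2R_0^2$. Truncation can only increase $U$, so both $\phi$ and $\phi_k$ vanish near $z$. □

With these two lemmas, we can charge a constant fraction of a delivery time to each pair of chain directions.

**Lemma 7.** *Assume (3). Let $A,B\subset V$ be disjoint and nonempty, let $r=\min_{v\in B}q(A,v)$, and let $0<M\le L$. Every protocol needs time at least $cr\lfloor cM\Delta/\epsilon^2\rfloor$ on each of the following families of instances with $F(0)-\inf F\le\Delta$.*

1. *$h=0$, $L_v=M/\mu(A)$ on $A$, $L_v=M/\mu(B)$ on $B$, and $f_v=0$ elsewhere.*
2. *$A=\{o\}$, $h$ is convex, $L_v=M/\mu(B)$ on $B$, $f_v=0$ elsewhere, and $\nabla f(0)=0$.*

*Proof.* We first treat the unscaled functions, with $1\le n\le T$. Draw $e_1,\dots,e_{2n}$ as a uniformly random orthonormal frame. Agents in $B$ have the first-order oracle of $\phi$. Agents in $A$ have that of $\psi$, together with the proximal maps of the convex function $\psi+\frac{L_0}{2}\|\cdot\|^2$.

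Put $J=\lceil16/\kappa\rceil$ and $s=\lceil r/J\rceil-1$. Since $Js<r$, Lemma 1 gives

$$
\operatorname{cap}_s(A,v)<d/J\qquad(v\in B). \tag{6}
$$

Divide time into $n$ phases of $s+1$ instants each, and consider a protocol that stops within these phases. Define its *ideal run* by answering all calls in phase $k$ with $\phi_k$ and $\psi_k$. A *test point* is a query, a proximal answer or the output of this run. There are $O(NQnr)$ test points.

*Future directions.* A test point $z$ of phase $k$ is determined by the random seed and $e_1,\dots,e_{2k-1}$. Given these, each $e_j$ with $j\ge2k$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For a uniform unit vector $e$ in dimension $m$ and any fixed $u$,

$$
\Pr\big(\langle e,u\rangle^2>t\|u\|^2\big)\le2\exp(-mt/2)
$$

(Ball, 1997). Put $\kappa'=\min\{\kappa/4,1/(4R_1^2)\}$. Except with probability $O(NQn^2r)\exp(-\kappa'd/(4n))$, every test point of every phase $k$ satisfies

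$$
x_j^2\le\frac{\kappa'}{n}\|z'\|^2\qquad\text{for all }j\ge2k. \tag{7}
$$

*The current direction.* Fix $k$ and $v\in B$, and condition on the seed and $e_1,\dots,e_{2k-2}$. This fixes the ideal run before phase $k$, including the messages still in transit. During phase $k$, only the oracles in $A$ depend on $e_{2k-1}$.

Take a minimum cut for (6) in the time-expanded network of this phase. Its source side contains all copies of $A$, and its sink side contains all copies of $v$. By induction on time, every state on the sink side is determined by the bits carried by the cut arcs. Thus the queries of $v$ in this phase belong to a list of at most $2^{d/J}Q(s+1)$ points, and this list does not depend on $e_{2k-1}$.

Apply the sphere bound to the whole list. Except with probability

$$
2^{d/J}Q(s+1)\cdot2\exp(-\kappa d/8)\le2Qr\exp(-\kappa d/16),
$$

all these queries satisfy

$$
x_{2k-1}^2\le\tfrac{\kappa}{2}\|z'\|^2. \tag{8}
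$$

By (3) and a union bound over $v$ and $k$, all instances of (7) and (8) hold together with probability at least $0.9$.

*Agreement of the runs.* On this event, (7) gives the hypothesis of Lemma 6(1) at every test point. Together, (7) and (8) give the hypothesis of Lemma 6(2) at every query made in $B$. All ideal values and gradients are therefore correct.

An ideal proximal answer minimizes an objective that agrees with the true proximal objective near that answer. The true objective is strongly convex, so the answer is correct as well. By induction over the calls, the real and ideal runs coincide.

By (7), the output has $|x_{2n}|<1$ or $\|z\|^2>2R_1^2n$. Lemma 5 gives $\|\nabla\Phi\|\ge1$ there. Averaging over frames gives a fixed frame on which this happens with probability at least $0.9$. Hence a successful protocol needs time at least $n(s+1)\ge nr/J$.

*Scaling.* For a function $u$, define

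$$
\mathcal Su(x)=\frac{8\epsilon^2L_0}{M}\,u\Big(\frac{Mx}{4\epsilon L_0}\Big).
$$

This multiplies gradients by $2\epsilon$ and turns $2L_0$-smooth functions into $M$-smooth ones. The gap of $\mathcal S\Phi$ is at most $\Delta$ for $n=\lfloor cM\Delta/\epsilon^2\rfloor$. If this number is zero, there is nothing to prove.

For family 1, take $f_v=\mathcal S\psi/\mu(A)$ on $A$ and $f_v=\mathcal S\phi/\mu(B)$ on $B$. For family 2, take

$$
h=\mathcal S\big(\psi+\tfrac{L_0}{2}\|\cdot\|^2\big),\qquad f_v=\frac{1}{\mu(B)}\,\mathcal S\big(\phi-\tfrac{L_0}{2}\|\cdot\|^2\big)\quad(v\in B).
$$

In both cases $F=\mathcal S\Phi$. In the second, $\nabla f(0)=0$ because $\phi$ vanishes near the origin. □

*Proof of Theorem 1.* Under (M), the one-group partition satisfies (5) and has $Z^2\le q_{\max}$. Since $\log(NT)=O(T)$, Lemma 4 gives the upper bound.

For the lower bound, choose $u,v$ with $q(u,v)=q_{\max}$. Apply Lemma 7(1) with $A=\{u\}$, $B=\{v\}$ and $M=L/2$. These instances satisfy (M). They also satisfy Assumption 1, because $h=0$. Since $T$ exceeds a large constant, the floor loses at most a factor of two. □

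*Proof of Corollary 1.* For $u\ne v$, we have $q(u,v)\ge\max\{\operatorname{dist}(u,v),\,d/(b\deg u)\}$. If $u$ and $v$ are joined by $k$ edge-disjoint paths of length at most $l$, pipelining gives $q(u,v)\le l+\lceil d/(kb)\rceil$.

One shortest path gives the general upper bound and the first row of the table. In a hypercube of dimension $k$, any two vertices are joined by $k$ disjoint paths of length at most $k+2$ (Saad and Schultz, 1988). In a complete graph they are joined by $N-1$ disjoint paths of length at most 2. Theorem 1 gives the other two rows.

On a vertex-transitive graph, all open $q$-balls of radius $q_{\max}/2$ have the same size, and two of them are disjoint. Hence $B=\{v:q(o,v)\ge q_{\max}/2\}$ has $\mu(B)\ge1/2$. Lemma 7(2) with $M=L/2$ gives the lower bound under (U). The upper bound holds because (U) implies (M). □

## 5 PROOF OF THEOREM 2

We use one elementary fact twice. If $y:V\to\mathbb Z_{\ge0}$ satisfies $r\,\mu\{y\ge r\}\le s$ for all $r\ge1$, then its $j$th largest value is at most $sN/j$. Therefore

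$$
\frac1N\sum_vy(v)\le s(1+\ln N). \tag{9}
$$

When $h=0$, condition (U) forces us to spread $\psi$ over many agents. Those agents can transmit jointly, so $q(A,v)$ may be much smaller than $\min_{u\in A}q(u,v)$. Define

$$
\sigma=\max_{A,B}\ \min\{\mu(A),\mu(B)\}\cdot\min_{v\in B}q(A,v),
$$

where $A$ and $B$ range over disjoint nonempty sets. We compare $\sigma$ with pairwise delivery times by applying ball growing (Awerbuch, 1985) to the level sets of cheap vectors.

**Lemma 8.** *On a symmetric network, $\bar q\le C\sigma\log N$.*

*Proof.* A balanced bipartition shows that $\sigma\ge1/3$. Put $r=\lfloor8\sigma\rfloor+1$, $I=\lceil\log_2N\rceil$ and $R=(I+1)r$. Then $R=O(\sigma\log N)$. Call $v$ *remote* if some cheap $\pi$ satisfies

$$
\mu\{u:\pi_u\ge\pi_v-R\}\le\tfrac12.
$$

We claim that the remote agents have mass less than $1/4$. Suppose not, and start with $B=Y=\emptyset$. While $\mu(Y)<1/4$, choose a remote $v\notin Y$ with witness $\pi$, and set

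$$
X_i=\{u\notin Y:\pi_u\ge\pi_v-ir\},\qquad0\le i\le I+1.
$$

Since $v\in X_0$, some $i\le I$ satisfies $|X_{i+1}|\le2|X_i|$. Add $X_i$ to $B$ and add $X_{i+1}$ to $Y$.

Each step adds mass at most $1/2$ to $Y$. At termination, $A=V\setminus Y$ thus has mass at least $1/4$, and $B$ has mass at least $1/8$. Every $u\in B$ satisfies $\pi_u-\max_A\pi\ge r$ for the witness used when $u$ was added. By (4), $q(A,u)\ge r$. This gives $\sigma\ge r/8>\sigma$, and the claim follows.

Let $X$ be the set of agents that are not remote, and fix $o\in X$. Take $v\in X$ and any cheap $\pi$. By symmetry, $-\pi$ is cheap too. Hence both $\{\pi\ge\pi_v-R\}$ and $\{\pi\le\pi_o+R\}$ have mass greater than $1/2$. They intersect, so $\pi_v-\pi_o\le2R$. By (4), $q(o,v)\le2R$ for all $v\in X$.

For $s\ge1$, the set $B_s=\{v:q(X,v)\ge s\}$ is disjoint from $X$ and smaller than $X$. Thus $s\mu(B_s)\le\sigma$. Lemma 1 and (9) now give

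$$
\bar q_o\le2R+\sigma(1+\ln N).
$$

Finally, $\bar q\le2\bar q_o$ by the triangle inequality. □

*Proof of Theorem 2.* For the upper bound, sort the numbers $q(o,v)$ as $q_{(1)}\ge\dots\ge q_{(N)}$. For $0\le k\le\lfloor\log_2N\rfloor$, let $S_k$ contain the agents with ranks in $[2^k,2^{k+1})$. Under (U), every partition satisfies (5). By symmetry, $\tau_k=\max\{1,q_{(2^k)}\}$. Since $\bar q_o\ge1/2$,

$$
\sum_k\mu_k\tau_k\le1+\frac1N\sum_k2^kq_{(2^k)}\le1+2\bar q_o\le4\bar q_o.
$$

The Cauchy–Schwarz inequality gives $Z^2=O(\bar q_o\log N)$, and Lemma 4 applies. When $h=0$, choose $o$ with $\bar q_o\le\bar q$.

For the lower bound with $h$, choose $r\ge1$ that maximizes $r\mu(B)$, where $B=\{v:q(o,v)\ge r\}$. By (9), this maximum is at least $\bar q_o/(1+\ln N)$. Lemma 7(2) with $M=\mu(B)L$ uses instances that satisfy (U), and it gives

$$
\mathrm{Time}\ge c\,r\mu(B)T-q_{\max}.
$$

For $h=0$, take sets $A,B$ that attain $\sigma$. Lemma 7(1) with $M=L\min\{\mu(A),\mu(B)\}$ gives $\mathrm{Time}\ge c\sigma T-q_{\max}$. Lemma 8 completes the proof. □

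## 6 PROOF OF REMARK 1

*Proof of Remark 1.* (a) Join two agents by two symmetric links. One has latency 1 and bandwidth $b$, and the other has latency $\ell$ and bandwidth $d$. The latency diameter is 1 and the minimum cut exceeds $d$. However, $\operatorname{cap}_s=sb+d(s-\ell+1)_+$, so $q_{\max}=\min\{\ell,\lceil d/b\rceil\}$.

(b) Connect $N-1$ agents, including $o$, by a complete graph with bandwidth $d$. Attach the last agent by one link of bandwidth $d/N$, where $d$ is a sufficiently large multiple of $N$. Use unit latencies. Then $N\le q_{\max}\le N+1$, and Theorem 1 gives the bound under (M). Under (U), take the clique and the last agent as the two groups. Then $Z\le1+\sqrt2$, and Lemma 4 applies. □

## 7 CONCLUSION

In high dimension, the communication time of problem (1) is the iteration count of gradient descent multiplied by a quickest-flow time. Under (M) this is the largest such time, and the result is tight up to absolute constants. Under (U) with symmetric links it is a mean, and a factor $O(\log^2N)$ remains between the leading terms of our two bounds. We have not settled asymmetric networks under (U), dimensions below the threshold (3), or agents that are given full descriptions of their functions.
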